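\documentclass{article}

\usepackage{amsmath, amssymb, amsthm}
\usepackage{times}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem*{theoremintro}{Theorem}
\newtheorem{theoremagain}{Theorem}
\newtheorem{lemmaagain}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem*{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\SG}{\mathcal{S}_{\cG}}
\newcommand{\DP}{\mathcal{D}_{\cG}^{+}}
\newcommand{\DPP}{\mathcal{D}_{\cG}^{++}}
\newcommand{\PP}{\mathbb{P}_{\cG}^{+}}
\newcommand{\PPP}{\mathbb{P}_{\cG}^{++}}
\DeclareMathOperator{\tr}{tr}

\title{Sample Size Bounds for Pseudo-likelihood Estimators:\\ A Short Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

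\begin{document}

\maketitle

\begin{abstract}
A sparse graphical model can often be fitted from far fewer observations than it has variables. Roycraft and Rajaratnam compared the sample sizes needed by two pseudo-likelihood estimators and by the Gaussian maximum likelihood estimator, and bounded them by connectivity, generic completion rank and degeneracy. We give a short, self-contained proof of these bounds. The deepest ingredient is the theorem of Lov\'asz, Saks and Schrijver on orthogonal representations, whose existing proofs use probability or semialgebraic geometry. We prove it by one induction that uses only the continuity of orthogonal projection. The bounds also need a correction: they form two chains of inequalities, one for almost all data and one for all data in general position. The single chain originally stated fails for $K_{3,3}$.
\end{abstract}

\section{Introduction}

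An unrestricted $p\times p$ inverse covariance matrix cannot be estimated by maximum likelihood from fewer than $p$ observations. Prescribing zeros according to a graph $\cG$ can lower this requirement a great deal: for a tree, two observations suffice whatever the value of $p$. How the requirement depends on $\cG$ is a question going back to \citet{Dempster}. For the Gaussian likelihood it has been studied by \citet{Buhl}, \citet{Uhler}, \citet{BenDavid}, \citet{GS}, \citet{BS} and \citet{Bernstein}, among others.

\citet{RR} took up the question for the pseudo-likelihood estimators \textsc{concord} and \textsc{conspace}.\footnote{All references to that paper, including the correction, concern the arXiv version of November 2023. A later version appeared in \emph{Biometrika} (2025), doi:10.1093/biomet/asaf045; we have not compared the two.} Write $\kappa^*$, $\ell$ and $\delta$ for the subgraph connectivity, generic completion rank and degeneracy of $\cG$. Their main theorem says that the sample sizes needed for existence and uniqueness satisfy
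\begin{equation}\label{eq:chain}
\kappa^*+1\le n_{\mathrm{Gaussian}}\le n_{\textsc{concord}}=n_{\textsc{conspace}}\le \ell\le\delta+1 .
\end{equation}
They consider two meanings of ``needed''. The \emph{weak} ranks, $\gamma$ for the Gaussian likelihood and $\rho$ for the pseudo-likelihoods, ask for a unique estimate from almost all data. The \emph{strong} ranks $\gamma^*$ and $\rho^*$ ask for one from all data in general position. We prove the following.

\begin{theoremintro}
For every graph, \textsc{concord} and \textsc{conspace} have the same weak rank $\rho$ and the same strong rank $\rho^*\ge\rho$, and
\[
\gamma\le\rho\le\ell\le\delta+1,
\qquad\qquad
\kappa^*+1\le\gamma^*\le\rho^*\le\delta+1 .
\]
\end{theoremintro}

Under each meaning, one link of \eqref{eq:chain} is absent. That link is false, so \eqref{eq:chain} cannot be proved as printed:

\begin{theoremintro}
For $K_{m,m}$ with $m\ge3$, we have $\gamma\le\rho=\ell=\kappa^*=m$ and $\gamma^*=\rho^*=m+1$.
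\end{theoremintro}

The discrepancy arises because the connectivity bound of \citet{BenDavid} concerns $\gamma^*$, while Corollaries~2 and~3 of \citet{RR} apply it to $\gamma$. That complete bipartite graphs separate these two ranks was already observed by \citet{BS}. Our first theorem contains everything else in those two corollaries, and all of Lemma~3 and Theorems~1 and~2 of \citet{RR}.

The proof is simpler than the existing one in two places. The main saving is in the connectivity bound, which rests on the theorem of \citet{LSS,LSScorr} that a $k$-connected graph on $m$ vertices has an orthogonal representation in general position in $\R^{m-k}$. The original proof runs a random construction in every order of the vertices and shows, by a double induction, that all the resulting distributions have the same null sets. The closest argument to ours that we know is by \citet{GT}. They keep the orderings and the double induction, and replace probability by polynomial parametrizations and stratification of semialgebraic sets. We instead perturb a single representation, and the proof (Lemma~\ref{lem:repair}) takes half a page of linear algebra. The second saving is that one convexity argument treats all three objectives, with no change of variables for \textsc{conspace}. The remaining steps are known arguments, which we credit and give in full.

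Section~\ref{sec:prelim} fixes notation and recalls the estimators. Section~\ref{sec:general} gives the criterion for a unique minimizer, and Section~\ref{sec:ranks} states the bounds and the lemmas behind them. The proofs are in Appendix~\ref{app:proofs}, and the ranks of $K_{m,m}$ are computed in Appendix~\ref{app:exact}.

\section{Preliminaries, Notation, and Earlier Work}\label{sec:prelim}

Let $\cG$ be a graph on $\{1,\dots,p\}$. Let $\SG$ be the space of real symmetric $p\times p$ matrices $\Omega$ with $\Omega_{ij}=0$ whenever $i$ and $j$ are distinct and nonadjacent. Inside $\SG$, the matrices with positive diagonal form an open convex cone $\DPP$, and the positive definite matrices form an open convex cone $\PPP$. Their closures are $\DP$ (nonnegative diagonal) and $\PP$ (positive semidefinite). Note that $\PP\subseteq\DP$.

We write a positive semidefinite matrix $A$ of rank $r$ as $A=X^\top X$ with $X\in\R^{r\times p}$. In applications $A$ is the sample covariance matrix, and $r$ plays the role of the sample size. ``Almost every $A$ of rank $r$'' refers to Lebesgue measure on $X$. A family of vectors in $\R^d$ is in \emph{general position} if every subfamily of at most $d$ vectors is linearly independent. We say that $A$ is in general position if the columns of $X$ are, or equivalently if its $r\times r$ principal minors are all nonzero. This holds for almost every $A$ of rank $r$.

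Pseudo-likelihood estimation is due to \citet{Besag}. The \textsc{concord} estimator was introduced by \citet{Khare}, and \textsc{conspace} is the name used by \citet{RR} for the convex form \citep{LeeHastie} of the \textsc{space} estimator of \citet{Peng}. In the normalization of \citet{RR}, the \textsc{concord}, \textsc{conspace} and Gaussian objectives are
\begin{align*}
\mathrm C_A(\Omega)&=-2\sum_i\log\Omega_{ii}+\sum_i\|X\Omega_{\cdot i}\|^2, &&\Omega\in\DPP,\\
\mathrm H_A(\Omega)&=-2\sum_i\log\Omega_{ii}+\sum_i\|X\Omega_{\cdot i}\|^2/\Omega_{ii}, &&\Omega\in\DPP,\\
\mathrm G_A(\Omega)&=-\log\det\Omega+\tr(X\Omega X^\top), &&\Omega\in\PPP,
\end{align*}
where $\Omega_{\cdot i}$ is the $i$th column. Each is a logarithmic term plus a nonnegative \emph{data term}. Each is real analytic and convex; for $\mathrm H_A$, recall that $\|x\|^2/t$ is jointly convex on $t>0$.

\section{General Characterization of Unique Solutions}\label{sec:general}

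Define
\[
K_X=\{\Phi\in\SG: X\Phi=0\}.
\]
This linear space decides all three problems.

\begin{lemma}\label{lem:criterion}
Let $F$ be $\mathrm C_A$, $\mathrm H_A$ or $\mathrm G_A$, and let $\cC$ be the closure of its domain. Then $F$ has a unique minimizer if and only if $K_X\cap\cC=\{0\}$.
\end{lemma}

The reason is that a direction in $K_X\cap\cC$ never increases $F$, while in every other direction of $\cC$ the data term grows at least linearly and so outweighs the logarithm. Convexity lets us examine one direction at a time.

\begin{remark}
The criterion is contained in Lemmas~1 and~2 of \citet{RR}. They also describe non-unique minimizers, which the main theorem does not require. Our proof is the standard method of recession directions \citep{Rockafellar}. In the Gaussian case the same rays are used by \citet[Lemma~3.9]{Bernstein}.
\end{remark}

\section{Pseudo-likelihood and Gaussian ranks: upper and lower bounds}\label{sec:ranks}

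\begin{definition}[Weak and strong ranks]
The \emph{weak rank} of an objective is the least integer $n\ge1$ such that, for each $r$ with $n\le r\le p$, there is a unique minimizer for almost every $A$ of rank $r$. The \emph{strong rank} is defined in the same way, with ``every $A$ in general position'' in place of ``almost every $A$''.
\end{definition}

The criterion of Lemma~\ref{lem:criterion} is identical for $\mathrm C_A$ and $\mathrm H_A$. They therefore have a common weak rank $\rho$ and a common strong rank $\rho^*$. Since almost every $A$ is in general position, $\rho\le\rho^*$. The weak and strong ranks of $\mathrm G_A$ are denoted by $\gamma$ and $\gamma^*$.

\begin{definition}[Degeneracy]
$\delta$ is the largest minimum degree of a nonempty subgraph of $\cG$.
\end{definition}

\begin{definition}[Subgraph connectivity]
A graph is \emph{$k$-connected} if it has more than $k$ vertices and deleting fewer than $k$ of them always leaves a connected graph. The largest $k$ for which $\cG$ has a $k$-connected subgraph is $\kappa^*$.
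\end{definition}

\begin{definition}[Generic completion rank]
Let $\pi$ be the orthogonal projection of the symmetric matrices onto $\SG$. Then $\ell$ is the least $r$ for which the symmetric matrices of rank $r$ have Zariski dense image under $\pi$, meaning that no nonzero polynomial on $\SG$ vanishes on the image.\footnote{This is the notion used by \citet{BS}, whom \citet{RR} cite for it. With Euclidean density, $\ell\le\delta+1$ would fail already for two isolated vertices.}
\end{definition}

The first theorem of the introduction now reduces to two statements.

\begin{theorem}[Upper bounds]\label{thm:upper}
Every graph satisfies $\rho\le\ell\le\delta+1$ and $\rho^*\le\delta+1$.
\end{theorem}

\begin{theorem}[Lower bounds]\label{thm:lower}
Every graph satisfies $\gamma\le\rho$ and $\kappa^*+1\le\gamma^*\le\rho^*$.
\end{theorem}

The upper bounds come from two conditions under which the whole space $K_X$ vanishes. The first condenses the vertex elimination argument of \citet{RR}. The second is known from \citet[Theorem~6.3]{GS} and \citet[Proposition~1.2]{BS}, and amounts to computing one gradient.

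\begin{lemma}\label{lem:degeneracy}
If $r\ge\delta+1$ and the columns of $X\in\R^{r\times p}$ are in general position, then $K_X=\{0\}$.
\end{lemma}

\begin{lemma}\label{lem:generic}
The least $r$ such that $K_X=\{0\}$ for some $X\in\R^{r\times p}$ is $\ell$. If $r\ge\ell$, then $K_X=\{0\}$ for almost every $X\in\R^{r\times p}$.
\end{lemma}

For the connectivity bound we must produce a nonzero element of $K_X\cap\PP$, and we do so as a Gram matrix. An \emph{orthogonal representation} in $\R^d$ of a graph with vertex set $W$ is a family $u=(u_i)_{i\in W}$ of vectors, possibly zero, with $u_i\perp u_j$ whenever $i$ and $j$ are distinct and nonadjacent. Call $u$ \emph{good on} $T\subseteq W$ if $(u_i)_{i\in T}$ is in general position. We abbreviate $W\setminus\{v\}$ to $W-v$.

\begin{lemma}\label{lem:repair}
Let $d\ge1$, and let $\cH$ be a graph on $W$ in which every set of more than $d$ vertices induces a connected subgraph. Every orthogonal representation of $\cH$ in $\R^d$ that is good on $W-v$ for some vertex $v$ is a limit of orthogonal representations good on $W$. In particular, one that is good on $W$ exists.
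\end{lemma}

Think of $v$ as the one vertex that may be badly placed. If $w$ is adjacent to $v$, then $u_v$ is not among the vectors to which $u_w$ must be orthogonal. Those vectors are therefore independent, and $u_w$ can follow any small motion of them. So we may remove $w$, repair the rest by induction, and put $w$ back. The exceptional vertex has now moved from $v$ to $w$, and by connectedness it can be moved everywhere.

\begin{remark}
The existence assertion is the hard direction of the theorem of \citet{LSS,LSScorr}. The idea of exchanging the roles of adjacent vertices, and repeating this along paths, is theirs. The use of density in place of probability is due to \citet{GT}. What is new here, as far as we know, is to take the local statement of Lemma~\ref{lem:repair} as the induction hypothesis. This removes the need to construct or compare families of representations.
\end{remark}

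\appendix

\section{Proofs of main results}\label{app:proofs}

\begin{lemmaagain}
Let $F$ be $\mathrm C_A$, $\mathrm H_A$ or $\mathrm G_A$, and let $\cC$ be the closure of its domain. Then $F$ has a unique minimizer if and only if $K_X\cap\cC=\{0\}$.
\end{lemmaagain}

\begin{proof}
Suppose $0\ne\Phi\in K_X\cap\cC$. Adding $\Phi$ to a point $\Omega$ of the domain keeps it in the domain and leaves $X\Omega$ unchanged. It decreases no diagonal entry and, in the Gaussian case, does not decrease the determinant. Hence $F(\Omega+\Phi)\le F(\Omega)$, and no minimizer is unique.

Suppose $K_X\cap\cC=\{0\}$. The set $L=\{\Omega:F(\Omega)\le F(I)\}$ is convex. It is closed in $\SG$, because $F$ tends to $+\infty$ at each boundary point of the domain. If $L$ were unbounded, it would therefore contain a ray $\{I+t\Phi:t\ge0\}$ with $\Phi\ne0$. Then $\Phi=\lim_{t\to\infty}(I+t\Phi)/t$ lies in $\cC$, so $X\Phi\ne0$. Along the ray the logarithmic term is $O(\log t)$, while the data term grows at least linearly. For $\mathrm C_A$ and $\mathrm H_A$, this is because some $\|X(I+t\Phi)_{\cdot i}\|^2$ grows quadratically and $1+t\Phi_{ii}$ grows at most linearly. For $\mathrm G_A$, it is because $\tr(X\Phi X^\top)=\|X\Phi^{1/2}\|_{\mathrm F}^2>0$. So $F\to\infty$ along the ray, a contradiction. Thus $L$ is compact and a minimizer exists.

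If there were two minimizers, the line through them would meet the domain in an open interval $J$. By convexity $F$ is constant between the two, and by analyticity it is constant on $J$. Then $J$ is the intersection of the line with $L$, so it is compact, which is impossible.
\end{proof}

\begin{lemmaagain}
If $r\ge\delta+1$ and the columns of $X\in\R^{r\times p}$ are in general position, then $K_X=\{0\}$.
\end{lemmaagain}

\begin{proof}
Let $0\ne\Phi\in\SG$, and let $W$ index its nonzero columns, which by symmetry also indexes its nonzero rows. Some $i\in W$ has at most $\delta$ neighbors in $W$. Then $X\Phi_{\cdot i}$ is a nontrivial combination of at most $\delta+1$ columns of $X$, so it is nonzero.
\end{proof}

\begin{lemmaagain}
The least $r$ such that $K_X=\{0\}$ for some $X\in\R^{r\times p}$ is $\ell$. If $r\ge\ell$, then $K_X=\{0\}$ for almost every $X\in\R^{r\times p}$.
\end{lemmaagain}

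\begin{proof}
We use the classical Jacobian criterion: the coordinates of a polynomial map $f\colon\R^N\to\R^m$ are algebraically independent if and only if its differential is onto at some point.\footnote{Here is the usual proof. If the differential is onto somewhere, the image contains an open set, on which no nonzero polynomial vanishes. Conversely, extend $f_1,\dots,f_m$ to a transcendence basis $f_1,\dots,f_N$ of $\R(x_1,\dots,x_N)$. Differentiating the minimal equation of $x_j$ over $\R(f_1,\dots,f_N)$ writes $dx_j$ as a combination of $df_1,\dots,df_N$ with rational function coefficients. These $N$ differentials therefore span, so they are independent.}

For $r\le p$, let $f(X)=\pi(X^\top X)$ on $\R^{r\times p}$. Almost every $X^\top X$ has rank $r$, and every real symmetric matrix of rank $r$ equals $Z^\top Z$ for some $Z\in\mathbb C^{r\times p}$. So a polynomial $q$ vanishes on the projection of the rank $r$ matrices exactly when $q\circ f$ is the zero polynomial. By the criterion, $\ell$ is the least $r$ for which the differential of $f$ is onto somewhere.

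For $\Phi\in\SG$, the gradient of $X\mapsto\tr(f(X)\Phi)=\tr(X\Phi X^\top)$ is $2X\Phi$. Hence $K_X$ is the orthogonal complement in $\SG$ of the range of the differential at $X$. This proves the first assertion. The condition $K_X=\{0\}$ survives appending rows to $X$. It says that some maximal minor of the linear map $\Phi\mapsto X\Phi$ is nonzero, and these minors are polynomials in $X$. So for each $r\ge\ell$ it holds somewhere, and hence almost everywhere.
\end{proof}

\begin{lemmaagain}
Let $d\ge1$, and let $\cH$ be a graph on $W$ in which every set of more than $d$ vertices induces a connected subgraph. Every orthogonal representation of $\cH$ in $\R^d$ that is good on $W-v$ for some vertex $v$ is a limit of orthogonal representations good on $W$. In particular, one that is good on $W$ exists.
\end{lemmaagain}

\begin{proof}
The hypothesis on $\cH$ passes to induced subgraphs, and we use induction on $|W|$. Let $u$ be good on $W-v$.

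If $|W|\le d$, choose $z\ne0$ orthogonal to all $u_i$ with $i\ne v$, and replace $u_v$ by $u_v+\varepsilon z$. This preserves the required orthogonalities. For all small $\varepsilon\ne0$ the new vector is not orthogonal to $z$, so it lies outside the span of the others, and the family is independent.

Now let $|W|>d$.

\smallskip
\noindent\emph{Claim. If an orthogonal representation $u$ is good on $W-v$ and $w$ is adjacent to $v$, then $u$ is a limit of orthogonal representations good on $W-w$.}
\smallskip

By induction, the restriction of $u$ to $\cH-w$ is a limit of orthogonal representations $u'$ good on $W-w$. It remains to define $u'_w$. Let $N$ be the set of vertices of $W-w$ not adjacent to $w$. If $N$ is empty, take $u'_w=u_w$. Otherwise $N\cup\{w\}$ induces a disconnected subgraph, so $|N|<d$. Also $v\notin N$. Hence the matrices $B$ and $B'$ with columns $(u_i)_{i\in N}$ and $(u'_i)_{i\in N}$ both have independent columns. Put
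\[
u'_w=u_w-B'(B'^\top B')^{-1}B'^\top u_w .
\]
This vector is orthogonal to the columns of $B'$, so it extends $u'$ to an orthogonal representation of $\cH$. It tends to $u_w$ as $B'\to B$, because $B^\top B$ is invertible and $B^\top u_w=0$. The claim follows.

Since $|W|>d$, the graph $\cH$ is connected. Apply the claim along the edges of a spanning tree, working outward from $v$. Being good on a given set is an open condition, so each perturbation can be taken small enough to keep everything gained before it. We obtain an orthogonal representation, as close to $u$ as we wish, that is good on $W-w$ for every $w$. Every set of at most $d$ vertices omits some $w$, so this representation is good on $W$. This completes the induction.

For existence, add the vertices one at a time, give each new vertex the zero vector, and apply what has just been proved.
\end{proof}

\begin{theoremagain}[Upper bounds]
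Every graph satisfies $\rho\le\ell\le\delta+1$ and $\rho^*\le\delta+1$.
\end{theoremagain}

\begin{proof}
By Lemma~\ref{lem:criterion}, a unique minimizer exists whenever $K_X=\{0\}$. So Lemma~\ref{lem:degeneracy} gives $\rho^*\le\delta+1$, and Lemma~\ref{lem:generic} gives $\rho\le\ell$. Lemma~\ref{lem:degeneracy} with $r=\delta+1$ and the first assertion of Lemma~\ref{lem:generic} give $\ell\le\delta+1$.
\end{proof}

\begin{theoremagain}[Lower bounds]
Every graph satisfies $\gamma\le\rho$ and $\kappa^*+1\le\gamma^*\le\rho^*$.
\end{theoremagain}

\begin{proof}
Since $\PP\subseteq\DP$, Lemma~\ref{lem:criterion} gives $\gamma\le\rho$ and $\gamma^*\le\rho^*$.

For the remaining inequality we pass from an orthogonal representation to its kernel, as do \citet{BenDavid} and \citet{Alfakih}. We may assume $k=\kappa^*\ge1$. Take a $k$-connected subgraph with vertex set $W$. It satisfies the hypothesis of Lemma~\ref{lem:repair} with $d=|W|-k\ge1$. Let the columns of $U\in\R^{d\times W}$ be an orthogonal representation of it in general position, and let the rows of $X\in\R^{k\times W}$ be a basis of $\ker U$. Any $k$ columns of $X$ are independent. Otherwise a nonzero vector of $\ker U$ would vanish in those $k$ coordinates, giving a dependence among the other $d$ columns of $U$.

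For each vertex outside $W$, append a zero column to $U$, and append a column to $X$ that keeps its columns in general position. We still have $XU^\top=0$, so $U^\top U$ is a nonzero element of $K_X\cap\PP$. The matrix $A=X^\top X$ has rank $k$ and is in general position, but by Lemma~\ref{lem:criterion} the objective $\mathrm G_A$ has no unique minimizer. Hence $\gamma^*\ge k+1$.
\end{proof}

\section{Exact values of the ranks for balanced complete bipartite graphs}\label{app:exact}

This appendix shows that the two omitted links of \eqref{eq:chain} are false. It is not used in the proofs above. The value of $\ell$, and the block form used to find it, are from \citet[Section~2]{BS}. For $K_{3,3}$ see also \citet[Example~3.4]{GS}.

\begin{proposition}
For $K_{m,m}$ with $m\ge3$, we have $\gamma\le\rho=\ell=\kappa^*=m$ and $\gamma^*=\rho^*=m+1$. In particular, $\kappa^*+1\le\gamma$ and $\rho^*\le\ell$ both fail.
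\end{proposition}

\begin{proof}
The graph is $m$-regular and $m$-connected, so $\kappa^*=\delta=m$. Theorems~\ref{thm:upper} and~\ref{thm:lower} give $\gamma^*=\rho^*=m+1$ and $\gamma\le\rho\le\ell$. It remains to show that $\ell\le m\le\rho$. The elements of $\SG$ are the matrices
\[
\Phi=\begin{pmatrix}D&M\\ M^\top&D'\end{pmatrix}
\]
with $m\times m$ blocks and $D,D'$ diagonal.

Since $\binom m2\ge m$, there is an $m\times m$ matrix $B$ whose columns are the indicator vectors of $m$ distinct pairs from $\{1,\dots,m\}$. For $X=(I\ \ B)$, the equation $X\Phi=0$ gives $M=-BD'$ and $D=BD'B^\top$. The off-diagonal entry of $BD'B^\top$ indexed by the $j$th pair is $D'_{jj}$. As $D$ is diagonal, $D'=0$, and so $\Phi=0$. By Lemma~\ref{lem:generic}, $\ell\le m$.

Now let $X=(Y\ \ Z)$ be any matrix with $m-1$ rows, split into two blocks of $m$ columns. Choose nonzero $y\in\ker Y$ and $z\in\ker Z$. Taking $D=D'=0$ and $M=yz^\top$ gives a nonzero element of $K_X\cap\DP$. By Lemma~\ref{lem:criterion}, $\rho\ge m$.
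\end{proof}

\begin{remark}
Half of the connectivity bound does hold for $\rho$: every graph has $\rho>\delta/2\ge\kappa^*/2$. To see this, take a subgraph of minimum degree $\delta$, with $s$ vertices. The matrices in $\SG$ that are supported on these vertices and have equal diagonal entries there form a space of dimension at least $\delta s/2+1$. For $X\in\R^{r\times p}$, the condition $X\Phi=0$ imposes at most $rs$ equations on this space. If $r\le\delta/2$ there is therefore a solution $\Phi\ne0$, and one of $\pm\Phi$ lies in $\DP$. No lower bound linear in $\kappa^*$ holds for $\gamma$, since $\gamma(K_{m,m})$ is of order $\sqrt m$ \citep[Corollary~2.11]{BS}.
\end{remark}

\begin{thebibliography}{99}

\bibitem[Alfakih(2014)]{Alfakih}
A.~Y. Alfakih. Graph connectivity and universal rigidity of bar frameworks. arXiv:1407.2199, 2014.

\bibitem[Ben-David(2015)]{BenDavid}
E.~Ben-David. Sharp lower and upper bounds for the Gaussian rank of a graph. \emph{J. Multivariate Anal.}, 139:207--218, 2015.

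\bibitem[Bernstein et~al.(2021)]{Bernstein}
D.~I. Bernstein, S.~Dewar, S.~J. Gortler, A.~Nixon, M.~Sitharam, and L.~Theran. Maximum likelihood thresholds via graph rigidity. arXiv:2108.02185, 2021.

\bibitem[Besag(1975)]{Besag}
J.~Besag. Statistical analysis of non-lattice data. \emph{The Statistician}, 24:179--195, 1975.

\bibitem[Blekherman and Sinn(2019)]{BS}
G.~Blekherman and R.~Sinn. Maximum likelihood threshold and generic completion rank of graphs. \emph{Discrete Comput. Geom.}, 61:303--324, 2019. Numbering as in arXiv:1703.07849.

\bibitem[Buhl(1993)]{Buhl}
S.~L. Buhl. On the existence of maximum likelihood estimators for graphical Gaussian models. \emph{Scand. J. Statist.}, 20:263--270, 1993.

\bibitem[Dempster(1972)]{Dempster}
A.~P. Dempster. Covariance selection. \emph{Biometrics}, 28:157--175, 1972.

\bibitem[Gortler and Theran(2023)]{GT}
S.~J. Gortler and L.~Theran. Proving the existence of a GOR without probability. arXiv:2310.11565, 2023.

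\bibitem[Gross and Sullivant(2018)]{GS}
E.~Gross and S.~Sullivant. The maximum likelihood threshold of a graph. \emph{Bernoulli}, 24:386--407, 2018. Numbering as in arXiv:1404.6989.

\bibitem[Khare et~al.(2015)]{Khare}
K.~Khare, S.-Y. Oh, and B.~Rajaratnam. A convex pseudolikelihood framework for high dimensional partial correlation estimation with convergence guarantees. \emph{J. R. Stat. Soc. Ser. B}, 77:803--825, 2015.

\bibitem[Lee and Hastie(2015)]{LeeHastie}
J.~D. Lee and T.~J. Hastie. Learning the structure of mixed graphical models. \emph{J. Comput. Graph. Statist.}, 24:230--253, 2015.

\bibitem[Lov\'asz et~al.(1989)]{LSS}
L.~Lov\'asz, M.~Saks, and A.~Schrijver. Orthogonal representations and connectivity of graphs. \emph{Linear Algebra Appl.}, 114/115:439--454, 1989.

\bibitem[Lov\'asz et~al.(2000)]{LSScorr}
L.~Lov\'asz, M.~Saks, and A.~Schrijver. A correction: orthogonal representations and connectivity of graphs. \emph{Linear Algebra Appl.}, 313:101--105, 2000.

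\bibitem[Peng et~al.(2009)]{Peng}
J.~Peng, P.~Wang, N.~Zhou, and J.~Zhu. Partial correlation estimation by joint sparse regression models. \emph{J. Amer. Statist. Assoc.}, 104:735--746, 2009.

\bibitem[Rockafellar(1970)]{Rockafellar}
R.~T. Rockafellar. \emph{Convex Analysis}. Princeton University Press, 1970.

\bibitem[Roycraft and Rajaratnam(2023)]{RR}
B.~Roycraft and B.~Rajaratnam. Pseudo-likelihood estimators for graphical models: existence and uniqueness. arXiv:2311.15528, November 2023.

\bibitem[Uhler(2012)]{Uhler}
C.~Uhler. Geometry of maximum likelihood estimation in Gaussian graphical models. \emph{Ann. Statist.}, 40:238--261, 2012.

\end{thebibliography}

\end{document}
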